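# Hájek Dominance for Regular Localizers and the Limits of Jackknife Variance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard regression assumptions, the jackknife consistently estimates the variance of the distributional nearest-neighbor (DNN) estimator for every kernel order $s=o(n)$. We determine how far this extends to *regular localizers*: local averages in which a new observation never raises the weight of an old one. These include nearest-neighbor rules, Nadaraya–Watson smoothers, and their data-independent mixtures. Suppose the regression function is bounded, the noise variance is bounded below, and the noise has bounded conditional $2+\eta$ moments. For $s\ge3$, we prove that the Hájek projection carries a share of the kernel variance that is bounded below uniformly over regular localizers, covariate laws, and dimensions. With constant mean and constant noise variance, the share is at least $(s-2)/(2s-1)$, while the DNN share is $s/(2s-1)$. Consequently, for $3\le s=o(n)$, the jackknife is ratio-consistent over this response class exactly when the expected weights satisfy a Lindeberg condition. Otherwise no variance estimator is. We compute the resulting range of $s$ for nearest neighbors under random projections. Two further lower bounds, valid for all estimators, show that consistency cannot be guaranteed beyond $s=o(\sqrt n)$ when two-scale bias correction is combined with random projections, or when the noise variance may vanish.

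**MSC classifications:** Primary 62E20, 62F40; secondary 62G08, 60E15.

**Keywords:** Jackknife, generalized U-statistics, Hájek projection, nearest neighbors, lower bounds.

## 1 Introduction

Standard errors for a subsampled estimator are available only at subsample sizes for which its variance can be estimated. Juergens [1] proves that the jackknife is ratio-consistent for a generalized U-statistic under two conditions: Hájek dominance and a law of large numbers for the squared first projections. That paper verifies both throughout $s=o(n)$ for the DNN estimator and its two-scale version (TDNN), and suggests that dominance is a matter of localizer geometry. We ask which geometries have this property, and where variance estimation becomes impossible.

One monotonicity property of the weights turns out to suffice. If adding an observation never increases the weight of another, then the kernel variance is at most a constant times the variance of its Hájek projection. The constant depends only on bounds for the regression function and the noise variance. For pure noise, the single nearest neighbor is asymptotically the worst case. Under a moment condition and for $s=o(n)$, this yields a necessary and sufficient condition for jackknife consistency, stated in terms of the weights alone. The same condition is necessary for every other estimator that must handle all bounded heteroskedasticity patterns.

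Three nearest-neighbor applications show how far the range $s=o(n)$ can be carried.

1. **Random projections.** Let the covariate density be bounded above and below on a ball in $\mathbb R^k$ centered at the target, and project randomly to dimension $m<k$. The full range survives if $k>2m$. The exact range is $s\le n^{1/2+o(1)}$ if $k=2m$, and $s=o(n^{m/k})$ if $k<2m$.
2. **Two scales.** The TDNN result does not extend to random metrics. Beyond $s=o(\sqrt n)$, there are designs for which the jackknife works at each scale but no estimator works for the bias-corrected combination.
3. **Vanishing noise.** For DNN with continuously distributed distances, dominance holds for every fixed nonconstant square-integrable response if and only if $s=o(\sqrt n)$. The positive half follows from a finite-sample bound that cannot be improved.

### Related Literature

We build on the decomposition of Hoeffding [2] and the jackknife theory of [3, 4]. For growing order, the usual route to inference bounds the ratio $R$ of kernel variance to projection variance. Wager and Athey [5] obtain $R=O((\log s)^k)$ for honest trees in dimension $k$. The closest results to our main inequality are those of Peng, Coleman, and Mentch [6]. Under homoskedastic noise, they obtain the asymptotic bound $2$ for nearest neighbors in a fixed metric and $O(s)$ for general linear smoothers. The latter is the best bound we know that covers all regular localizers, and it gives only $s=o(\sqrt n)$. Sharp variance bounds for unrestricted kernels appear in [7].

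A second line of work concerns particular variance estimators. Demirkaya et al. [8] justify the TDNN jackknife for $s=o(n^{1/3})$, and [1] extends this to $s=o(n)$. Infinitesimal-jackknife and unbiased estimators are studied in [9, 10]. Our lower bounds use Le Cam's two-point method and apply to all of these. Random-subspace and random-projection ensembles are studied in [11, 12]. A $\sqrt n$ transition is classical for product kernels [13], and our vanishing-noise example uses the same mechanism.

Our proofs borrow two ideas from economics. Regularity is an axiom of stochastic choice [14]. The key step adapts Border's inequality for auction allocation probabilities [15], in the majorization form of Hart and Reny [16], to the weight that a new observation takes from its competitors.

### Notation

Write $[j]=\{1,\dots,j\}$ and $X_I=(X_i)_{i\in I}$. The list $S\cup y$ is $S$ with $y$ appended. Limits are taken as $n\to\infty$, and kernels and laws may depend on $n$ unless stated otherwise. The symbols $\lesssim$ and $\asymp$ hide constants free of $n$ and $s$. A sequence of random variables $\xi=\xi_n$ is *Lindeberg* if
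$$
\frac{\mathbb E\big[\xi^2\,\mathbf 1\{\xi^2>\delta n\,\mathbb E\xi^2\}\big]}{\mathbb E\xi^2}\longrightarrow0\qquad\text{for every }\delta>0 .
$$

### Paper Organization

Section 2 defines regular localizers. Section 3 states the variance inequality and the consistency criterion, and Section 4 treats the three applications. Appendices A–C contain the proofs.

## 2 Generalized U-Statistics with Regular Localizers

**Definition 2.1 (Regular Localizer).** A *localizer* on a measurable space assigns a weight $w(z;S)\ge0$ to each point $z$ and finite list $S$ of competitors. The weight is measurable, symmetric in $S$, and satisfies
$$
\sum_{i=1}^j w(z_i;z_{[j]\setminus i})=1\qquad\text{for all }j\ge1\text{ and }z_1,\dots,z_j .
$$
The localizer is *regular* if $w(z;S\cup y)\le w(z;S)$ for all $z,y,S$.

The target point $x$ and any tuning parameters are absorbed into $w$. They may depend on $n$ and $s$, but are held fixed as the length of $S$ varies. Examples include:

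- averaging the $K$ nearest points under any dissimilarity, with ties shared equally and all points used if there are fewer than $K$ (DNN is the case $K=1$);
- weights proportional to a fixed nonnegative function, such as Nadaraya–Watson or softmax weights, with equal weights when the function vanishes on the sample;
- averaging over the smallest occupied cell in a finite nested sequence of data-independent cells that starts with the whole space.

Regularity is preserved by averaging over auxiliary randomness $\omega$ that is independent of the data. The class therefore includes random-subspace and random-projection neighbor ensembles, and forests of the trees just described.

**Assumption 1 (Admissible Responses).** The observations $Z_i=(X_i,Y_i)$ are i.i.d., with $Y=\mu(X)+\varepsilon$ and $\mathbb E[\varepsilon\mid X]=0$. For constants $\underline\sigma,\eta>0$ and $B,\overline\sigma,C_\varepsilon<\infty$ free of $n$,
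$$
\sup\mu-\inf\mu\le B,\qquad \underline\sigma^2\le \operatorname{Var}(\varepsilon\mid X)\le\overline\sigma^2,\qquad \mathbb E\big[|\varepsilon|^{2+\eta}\mid X\big]\le C_\varepsilon .
$$

Nothing is assumed about the covariate law. We speak of *pure noise* when $\mu$ and $\operatorname{Var}(\varepsilon\mid X)$ are constant. The kernel, the complete U-statistic, and the selector profile are
$$
h_s(Z_{[s]})=\sum_{i=1}^s w(X_i;X_{[s]\setminus i})Y_i,\qquad
U_{n,s}=\binom ns^{-1}\sum_{|I|=s}h_s(Z_I),\qquad
q_s(z)=\mathbb E\,w(z;X_{[s-1]}).
$$
Thus $0\le q_s\le1$ and $\mathbb Eq_s(X)=1/s$.

For any square-integrable symmetric kernel $h$ of order $s$, with U-statistic $U_n$, put
$$
\theta=\mathbb Eh,\qquad g(Z_1)=\mathbb E[h\mid Z_1]-\theta,\qquad \zeta_c=\operatorname{Var}\mathbb E[h\mid Z_{[c]}],\qquad \sigma_n^2=\operatorname{Var}U_n .
$$
The two variance ratios of interest are
$$
R=\frac{\zeta_s}{s\zeta_1},\qquad \Lambda_n=\frac{\sigma_n^2}{s^2\zeta_1/n}.
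$$
Let $H$ be the size of the intersection of two independent uniform $(s-1)$-subsets of $[n-1]$. Hoeffding's variance formula [2] and [1, Lemma 3.1] give
$$
\Lambda_n=\mathbb E\,\frac{\zeta_{H+1}}{(H+1)\zeta_1},\qquad 1\le\Lambda_n\le1+\frac sn(R-1).\tag{2.1}
$$
Hájek dominance means $\Lambda_n\to1$. The two conditions imposed in [1] are
$$
\text{(HD)}\quad \frac sn(R-1)\to0,\qquad\qquad
\text{(SL)}\quad \mathbb E\big[(g^2/\zeta_1)^r\big]=o(n^{r-1})\ \text{ for some }r\in(1,2].
$$
By Markov's inequality, (SL) implies that $g(Z)$ is Lindeberg.

**Definition 2.2 (Jackknife Variance Estimator).** Let $U_{n}^{-I}$ be the statistic computed without the observations in $I$. Then
$$
\hat\sigma_d^2=\frac{n-d}{d}\binom nd^{-1}\sum_{|I|=d}\big(U_n^{-I}-U_n\big)^2 .
$$
Throughout, $d=d_n$ is any sequence with $1\le d\le n/2$. An estimator is *ratio-consistent* if its ratio to $\sigma_n^2$ tends to one in probability.

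**Remark 1.** We use weights averaged over $\omega$. If each subsample instead receives its own independent $\omega$, as in [1], the statistic acquires an uncorrelated term of variance at most $(\overline\sigma^2+B^2)/\binom ns$. By the calculation in (A.1), the expected jackknife of this term is $O(s/\binom{n-d}s)$. Both quantities are $o(1/n)$ for $3\le s=o(n)$, whereas $\sigma_n^2\ge\underline\sigma^2/n$. Jackknife consistency is therefore the same for the two versions.

## 3 Consistent Variance Estimation

The first result compares every regular localizer with the single nearest neighbor.

**Theorem 3.1 (Variance Inequality for Regular Localizers).** *Let $w$ be regular, let $s\ge3$, and let the $X_i$ be i.i.d. from any law. For $1\le c\le s$,*
$$
\mathbb E\Big[\mathbb E\big[w(X_1;X_2,\dots,X_s)\mid X_{[c]}\big]^2\Big]\le\frac{2s-1}{2s-c-2}\;\mathbb E\,q_s(X)^2.\tag{3.1}
$$
*Under Assumption 1,*
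$$
R\le\frac{2s-1}{s-2}\cdot\frac{\overline\sigma^2+B^2}{\underline\sigma^2}.\tag{3.2}
$$
*Under pure noise, $\zeta_c/(c\zeta_1)\le(2s-1)/(2s-c-2)$. For DNN with pure noise and continuously distributed distances, this ratio equals $(2s-1)/(2s-c)$.*

The proof is in Appendix B.3.

Hence (HD) holds whenever $s=o(n)$, in any dimension. This range cannot be enlarged. If $s/n\to\rho\in(0,1]$ under pure noise, then (2.1) gives $\limsup\Lambda_n\le2/(2-\rho)$, with equality for DNN.

Regularity cannot be dropped from the theorem. Let the covariates be uniform on a circle, and give all weight to the point at the clockwise end of the longest gap. Rotation symmetry gives $q_s\equiv1/s$, so $R=s$ under pure noise.

With dominance settled, consistency depends only on the selector profile.

**Theorem 3.2 (Exact Criterion for Ratio Consistency).** *Fix a sequence of regular localizers and covariate laws, and let $3\le s=o(n)$. For every admissible response sequence, $\Lambda_n\to1$ and $\mathbb E\hat\sigma_d^2/\sigma_n^2\to1$. Moreover, the following are equivalent.*

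*(a) The selector profile $q_s(X)$ is Lindeberg.*

*(b) For every admissible response sequence, $\hat\sigma_d^2$ is ratio-consistent and $(U_{n,s}-\theta)/\hat\sigma_d\rightsquigarrow\mathcal N(0,1)$.*

*(c) The estimator $\hat\sigma_d^2$ is ratio-consistent when $Y$ is standard normal and independent of $X$.*

*(d) Some estimator, which may use the localizer and the covariate law, is ratio-consistent for every admissible response sequence.*

The proof is in Appendix B.4. The equivalence of (b) and (d) holds for each localizer separately. Within $s=o(n)$, no other estimator is valid over this response class at more kernel orders than the jackknife.

**Remark 2.** For $K\le s$ nearest neighbors with continuously distributed distances, $q_s\le1/K$ and (3.1) gives $\mathbb Eq_s^2\ge1/(5sK)$. Thus (a) holds for all $s=o(n)$. This recovers the single-scale result of [1] without its compactness, density, continuity, or fixed-dimension assumptions.

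**Remark 3.** Since $q_s^2/\mathbb Eq_s^2\le s^2$, condition (a) always holds when $s=o(\sqrt n)$. No larger range works for all regular localizers. Take $X\in\{0,1\}$ with $\mathbb P(X=0)=s^{-2}$, and use the nearest neighbor of $0$. Then $q_s(0)\ge1/2$ and $q_s(1)\le1/s$, so (a) fails unless $s^2=o(n)$.

## 4 Application to Nearest-Neighbor Estimators

The Lindeberg condition can fail even for a smooth design and Gaussian responses. Consider the localizer that projects the covariates orthogonally onto a uniformly random $m$-dimensional subspace of $\mathbb R^k$ and selects the point whose projection is closest to the origin.

**Theorem 4.1 (Exact Range for Random-Projection DNN).** *Fix $1\le m<k$. Let $X$ be supported on the unit ball of $\mathbb R^k$, with density between two positive constants. For $3\le s=o(n)$, statements (a)–(d) of Theorem 3.2 hold for this localizer exactly in the following cases.*

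| Dimensions | Kernel orders |
|---|---|
| $k>2m$ | all $s=o(n)$ |
| $k=2m$ | $\limsup\,(\log s)/(\log n)\le1/2$ |
| $k<2m$ | $s=o(n^{m/k})$ |

The proof is in Appendix C.1. When $k<2m$, a fixed share of the variance comes from points within distance $s^{-1/m}$ of the origin, which are selected under many projections at once. The sample contains many such points only when $s=o(n^{m/k})$.

We turn to two-scale estimators
$$
U_n=(1+\gamma)U_{n,s}-\gamma\,U_{n,t},\qquad \mathfrak c\le t/s\le1-\mathfrak c,\qquad \mathfrak c\le\gamma\le1/\mathfrak c,\tag{4.1}
$$
where $\mathfrak c>0$ is fixed. This is a U-statistic of order $s$. The TDNN estimator has this form under the bounded-ratio assumption of [1]. For a fixed metric, [1] proves that the two first projections cannot cancel. For a random metric they can.

**Theorem 4.2 (Limit of Two-Scale Bias Correction).** *Consider (4.1) with $s=o(n)$.*

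*(i) If $s=o(\sqrt n)$, then $\hat\sigma_d^2$ is ratio-consistent for every sequence of localizers, covariate laws, and admissible responses.*

*(ii) Otherwise, there are a fixed random-projection nearest-neighbor localizer on $\mathbb R^3$ and two $n$-dependent covariate laws with the following properties along a subsequence. For standard normal responses independent of the covariates, (SL) holds under both laws, and the jackknife is ratio-consistent for each of $U_{n,s}$ and $U_{n,t}$. Yet no estimator of $\operatorname{Var}U_n$ is ratio-consistent under both laws.*

The proof is in Appendix C.2. The construction places a small cluster at the distance where its two-scale weight vanishes. A statistically undetectable change in the cluster's mass then changes the variance by a constant factor.

Finally, we return to a fixed metric and drop Assumption 1.

**Theorem 4.3 (DNN with Arbitrary Responses).** *Consider the DNN kernel with $2\le s\le n$. Suppose $\|X-x\|$ has a continuous distribution and $Y$ is nonconstant and square-integrable. Then $\zeta_1>0$ and the following hold.*

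*(i) With $H$ as in (2.1),*
$$
\Lambda_n\le\mathbb E\,R^{H/(s-1)}\le\exp\Big\{\frac{s^2}{n}\big(R^{1/(s-1)}-1\big)\Big\}.\tag{4.2}
$$
*For every $n$, $s$, and $R_0>1$, the supremum of $\Lambda_n$ over laws with $R\le R_0$ equals $\mathbb E R_0^{H/(s-1)}$.*

*(ii) If the law is fixed and $s=o(\sqrt n)$, then $\Lambda_n\to1$. In this case $\hat\sigma_d^2$ is ratio-consistent if and only if $g(Z)$ is Lindeberg.*

*(iii) Suppose $s=o(n)$ but $s\ne o(\sqrt n)$. Let $X$ be uniform on $[0,1]$, $x=0$, and $Y=\varepsilon\mathbf 1\{X>1/2\}$, with $\varepsilon$ an independent standard normal. Then $\Lambda_n\not\to1$. There is a second sequence of covariate densities, tending uniformly to one, such that (SL) holds under both models and no estimator is ratio-consistent under both.*

The proof is in Appendix C.3.

When $\log R=O(s)$, inequality (4.2) shows that $(s/n)\log R\to0$ suffices for dominance. For DNN, condition (HD) can thus be relaxed from $R$ to $\log R$ in this regime, and part (i) shows that no further relaxation in terms of $R$ is possible.

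**Remark 4.** An appendix remark in [1] extends the DNN variance rates to all square-integrable responses. Part (iii) shows that some nondegeneracy near $x$ is needed for this. The theorems of [1] assume such nondegeneracy and are unaffected.

## 5 Conclusion and Outlook

For admissible responses, regularity gives Hájek dominance throughout $s=o(n)$. In that range, the jackknife estimates the variance consistently over the response class whenever any estimator can. Rare heavily weighted points, cancellation between scales, and vanishing noise can each rule out consistency beyond $s=o(\sqrt n)$.

Our results concern complete statistics and inference on $\theta$. Inference on $\mu(x)$ also requires a bias bound. Trees with data-dependent splits are generally not regular, and it would be useful to know how much irregularity Theorem 3.1 can tolerate. We also leave open whether $2s-c-2$ in (3.1) can be replaced by $2s-c$, which would make DNN exactly extremal at every order.

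## Appendix A: General Results for Variance Estimation

### A.1 Notation

Let $(n)_i$ be the falling factorial, and let $v_i=\binom si\operatorname{Var}h^{(i)}$, where $h^{(i)}$ is the $i$th Hoeffding kernel. Then $v_1=s\zeta_1$ and $\sigma_n^2=\sum_i v_i(s)_i/(n)_i$. Write $U_n-\theta=L_n+M_n$, where $L_n=(s/n)\sum_i g(Z_i)$.

Let $J[V]$ be the jackknife formula applied to a statistic $V$. Put $n'=\lfloor n/4\rfloor$. Quantities at sample size $n'$ use the kernel and law of row $n$.

### A.2 Preliminary Lemmas

The first lemma combines the projection argument of [1, 3] with Raikov's classical criterion for sums of squares.

**Lemma A.1 (Reduction to the first projection).** *Suppose $s=o(n)$, $\zeta_1>0$, and $\Lambda_{n'}\to1$. Then $\Lambda_n\to1$ and $\mathbb E\hat\sigma_d^2/\sigma_n^2\to1$. Moreover, $\hat\sigma_d^2$ is ratio-consistent if and only if $g(Z)$ is Lindeberg, in which case $(U_n-\theta)/\hat\sigma_d\rightsquigarrow\mathcal N(0,1)$.*

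*Proof.* The quantity $\Lambda_n=\sum_i(v_i/v_1)(s-1)_{i-1}/(n-1)_{i-1}$ is nonincreasing in the sample size, so $\Lambda_n\to1$.

Since $M_n$ is the average of its deleted-sample versions,
$$
\mathbb EJ[M]=\frac{n-d}{d}\big(\operatorname{Var}M_{n-d}-\operatorname{Var}M_n\big)\le\sum_{i\ge2}i\,v_i\frac{(s)_i}{(n-d)_i}.\tag{A.1}
$$
Here we used $1-(n-d)_i/(n)_i\le id/n$. Because $(n')_i/(n-d)_i\le2^{-i}$, the right side is at most $\operatorname{Var}M_{n'}=o(\sigma_n^2)$.

By the variance formula for sampling without replacement, $J[L]$ is $s^2/n$ times the unbiased sample variance of the $g(Z_i)$. That sample variance differs from $n^{-1}\sum_i g(Z_i)^2$ by at most $2\zeta_1/(n-1)$ in $L^1$. Also
$$
|J[U]-J[L]|\le2\sqrt{J[L]J[M]}+J[M].
$$
With $\xi_i=g(Z_i)^2/(n\zeta_1)$, Cauchy–Schwarz now gives
$$
\mathbb E\Big|\hat\sigma_d^2/\sigma_n^2-\sum_i\xi_i\Big|\to0 .
$$
This proves the statement about expectations, since $\mathbb E\xi_i=1/n$. For each $\lambda>0$,
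$$
\log\mathbb Ee^{-\lambda\sum_i\xi_i}=-\lambda+n\,\mathbb E\big[e^{-\lambda\xi_1}-1+\lambda\xi_1\big]+O(1/n).
$$
As $e^{-y}-1+y\asymp\min(y,y^2)$ for $y\ge0$, the sum $\sum_i\xi_i$ tends to one in probability exactly when $n\mathbb E\min(\xi_1,\xi_1^2)\to0$. This is equivalent to the Lindeberg property. The last assertion follows from Lindeberg's central limit theorem and Slutsky's lemma. ∎

**Lemma A.2 (Two-point bound).** *Suppose that, along a subsequence, two laws of $Z$ satisfy $\chi^2(P'\Vert P)=O(1/n)$ and $\liminf\operatorname{Var}_{P'}U_n/\operatorname{Var}_PU_n>1$. Then no estimator is ratio-consistent under both.*

*Proof.* Cauchy–Schwarz gives $P'^{\,n}(A)\le(1+\chi^2)^{n/2}P^n(A)^{1/2}$ for every event $A$. If an estimator divided by $\operatorname{Var}_PU_n$ tends to one under $P$, it therefore does so under $P'$ as well. ∎

## Appendix B: Regular Localizers and Hájek Dominance

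### B.1 Notation

By attaching independent uniform marks that the weights ignore, we may assume that the covariate law $P$ is atomless. Label the covariates $X_0,\dots,X_N$, where $N=s-1$. Define
$$
W=w(X_0;X_{[N]}),\qquad T_i=w(X_i;X_{[N]\setminus i})-w(X_i;X_{[N]\setminus i}\cup X_0).
$$
Thus $T_i$ is the weight that $X_0$ takes from $X_i$. Regularity and normalization give
$$
T_i\ge0,\qquad \sum_{i=1}^NT_i=W.\tag{B.1}
$$
Let $\mathcal F_j=\sigma(X_0,\dots,X_j)$, $Q_j=\mathbb E[W\mid\mathcal F_j]$, and $a_j=\mathbb EQ_j^2$. The $a_j$ are nondecreasing, and $a_0=\mathbb Eq_s^2$. For $0\le j<N$, put
$$
Q_j^-=\mathbb E\big[w(X_0;X_{[N-1]})\mid\mathcal F_j\big],\qquad r_j=Q_j^--Q_j\ge0,\qquad b_j=\mathbb E\big[\mathbb E[T_{j+1}\mid\mathcal F_{j+1}]^2\big].
$$
Set $b_{-1}=0$.

### B.2 Localizer Lemmas

**Lemma B.1 (Conditioning on an occupied set).** *Let $F\ge0$ be a symmetric function of a list that does not increase when a point is added. If $P(E)>0$ and $\nu\ge1$, then*
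$$
\mathbb E\big[F(X_{[\nu]})\mid X_i\in E\text{ for some }i\in[\nu]\big]\le\mathbb EF(X_{[\nu-1]}).
$$

*Proof.* Let $p=P(E)$. Let $K$ be $\mathrm{Bin}(\nu,p)$ conditioned to be positive, and let $K'$ be $\mathrm{Bin}(\nu-1,p)$. Then $K$ stochastically dominates $K'$. Conditioning on the first index that falls in $E$ shows that $K'+1$ stochastically dominates $K$. The quantile coupling therefore has $K'\le K\le K'+1$, so also $\nu-1-K'\le\nu-K$.

Given these counts, draw the points inside and outside $E$ from common i.i.d. sequences with the respective conditional laws. Up to order, the conditioned $\nu$-sample then contains the unconditioned $(\nu-1)$-sample. Monotonicity of $F$ finishes the proof. ∎

**Lemma B.2 (Weight-transfer bounds).** *For $0\le j<N$,*
$$
b_j=a_{j+1}-a_j+\mathbb Er_j^2,\tag{B.2}
$$
$$
(2s-3-2j)\,b_j+j\,b_{j-1}\le a_j+2\,\mathbb E[Q_jr_j].\tag{B.3}
$$
*Moreover, $j\,b_{j-1}\le a_j$ for $1\le j\le N$.*

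*Proof.* **Step 1: Exchange two observations.** Interchanging $X_0$ and $X_{j+1}$ turns $T_{j+1}$ into $w(X_0;X_{[N]\setminus\{j+1\}})-W$. Its conditional expectation given $\mathcal F_{j+1}$ is
$$
Q_j^--Q_{j+1}=r_j-(Q_{j+1}-Q_j).
$$
The two terms on the right are orthogonal, which proves (B.2).

**Step 2: Bound the transfers from revealed points.** For $0\le j\le N$, let $\alpha=\sum_{i\le j}\mathbb E[T_i\mid\mathcal F_j]$. By (B.1) and exchangeability,
$$
0\le\alpha\le Q_j,\qquad j\,b_{j-1}\le\mathbb E\alpha^2.\tag{B.4}
$$
This proves the last assertion.

**Step 3: Bound the transfers from unrevealed points.** Let $j<N$ and $\nu=N-j$, and fix the values of $X_0,\dots,X_j$. Define
$$
\tau(z)=\mathbb E[T_{j+1}\mid\mathcal F_j,X_{j+1}=z].
$$
Then $\nu\int\tau\,dP=Q_j-\alpha$. For any set $E$ with $P(E)=p$, (B.1) and Lemma B.1 give
$$
\nu\int_E\tau\,dP\le\mathbb E\big[W\,\mathbf 1\{X_i\in E\text{ for some }i>j\}\mid\mathcal F_j\big]\le Q_j^-\big(1-(1-p)^\nu\big).\tag{B.5}
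$$
Choose $p_0\in[0,1]$ with $Q_j^-(1-p_0)^\nu=\alpha+r_j$, which is possible because $\alpha+r_j\le Q_j^-$. Put
$$
f(u)=Q_j^-(1-u)^{\nu-1}\mathbf 1\{u\le p_0\},
$$
so that $\int_0^1f=\int\tau\,dP$.

Let $\tau^*$ be the decreasing rearrangement of $\tau$. Since $P$ is atomless, (B.5) gives $\int_0^p\tau^*\le\int_0^pf$ for $p\le p_0$. Equality of the total integrals gives the same for $p>p_0$. Both functions are nonnegative and nonincreasing, hence mixtures of indicators of intervals $(0,p)$. It follows that $\int(\tau^*)^2\le\int\tau^*f\le\int f^2$. Therefore
$$
\begin{aligned}
(2\nu-1)\int\tau^2\,dP&\le(Q_j^-)^2\big(1-(1-p_0)^{2\nu}\big)\\
&=(Q_j+r_j)^2-(\alpha+r_j)^2\\
&\le Q_j^2-\alpha^2+2Q_jr_j .
\end{aligned}
$$
Take expectations, and use $\mathbb E\int\tau^2dP=b_j$, $2\nu-1=2s-3-2j$, and (B.4). This proves (B.3). ∎

### B.3 Proof of Theorem 3.1

The case $c=1$ of (3.1) is trivial, so let $\ell=c-1\ge1$. Sum (B.3) over $j<\ell$ and add the inequality $\ell\,b_{\ell-1}\le a_\ell$. With $\lambda_j=2s-2-j$, this gives
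$$
\sum_{j<\ell}\lambda_jb_j\le\sum_{j\le\ell}a_j+2\sum_{j<\ell}\mathbb E[Q_jr_j].
$$
Substitute (B.2) and use $2Q_jr_j\le\lambda_jr_j^2+Q_j^2/\lambda_j$. The terms in $r_j$ cancel. Since $\lambda_j\ge s>\ell$ and $a_j\le a_\ell$,
$$
\sum_{j<\ell}\lambda_j(a_{j+1}-a_j)\le\sum_{j\le\ell}a_j+a_\ell .
$$
The left side equals $(2s-1-\ell)a_\ell-(2s-2)a_0+\sum_{j=1}^{\ell-1}a_j$. Hence $(2s-3-\ell)a_\ell\le(2s-1)a_0$, which is (3.1).

Let $F$ be the weighted average of $\mu$ over $X_0,\dots,X_N$, and let $F^-$ be the corresponding average over $X_1,\dots,X_N$. By (B.1),
$$
|F-F^-|=\Big|\sum_{i=1}^NT_i\big(\mu(X_0)-\mu(X_i)\big)\Big|\le BW .
$$
The Efron–Stein inequality [3] gives $\operatorname{Var}F\le s\,\mathbb E(F-F^-)^2\le sB^2a_N$. The noise contributes at most $s\overline\sigma^2a_N$, so $\zeta_s\le s(\overline\sigma^2+B^2)a_N$.

With $\phi(z)=\mathbb E[F-F^-\mid X_0=z]$, the first projection is
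$$
g(Z)=q_s(X)\varepsilon+\phi(X)-\mathbb E\phi(X),\qquad|\phi|\le Bq_s.\tag{B.6}
$$
Thus $\zeta_1\ge\underline\sigma^2a_0$, and (3.2) follows from (3.1) with $c=s$.

Under pure noise, $\zeta_c=c\,a_{c-1}\operatorname{Var}\varepsilon$. For DNN with continuously distributed distances,
$$
a_{c-1}=\int_0^1(1-u)^{c-1}(1-u)^{2(s-c)}\,du=\frac1{2s-c}.
$$
This proves the remaining claims. ∎

### B.4 Proof of Theorem 3.2

By (2.1) and (3.2), $\Lambda_{n'}\to1$. Lemma A.1 therefore applies and gives the first assertion. Clearly (b) implies (c) and (d). Write $\bar q=q_s(X)/(\mathbb Eq_s^2)^{1/2}$.

*(a) implies (b).* Put $\xi=|\varepsilon|+B$. By (B.6), $|g|/\sqrt{\zeta_1}\lesssim(\bar q+1)\xi$. For $K,\delta>0$, Assumption 1 gives
$$
\mathbb E\big[(\bar q+1)^2\xi^2\mathbf 1\{(\bar q+1)\xi>\delta\sqrt n\}\big]\lesssim K^{-\eta}+K^2\,\mathbb E\big[(\bar q+1)^2\mathbf 1\{\bar q+1>\delta\sqrt n/K\}\big].
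$$
Let $n\to\infty$ and then $K\to\infty$. Thus $g$ is Lindeberg, and Lemma A.1 gives (b).

*(c) implies (a).* Here $g=q_s(X)\varepsilon$, which is Lindeberg by Lemma A.1. Restricting the expectation in the Lindeberg condition to the independent event $\{|\varepsilon|\ge1\}$ gives (a).

*(d) implies (a).* Suppose (a) fails. Along a subsequence, for some $\delta>0$, the covariate set $E=\{\bar q^2>\delta n\}$ satisfies $\mathbb E[\bar q^2\mathbf 1_E]\ge\delta$. Also $P(E)\le1/(\delta n)$. Compare the admissible models
$$
Y\mid X\sim\mathcal N(0,1)\qquad\text{and}\qquad Y\mid X\sim\mathcal N\big(0,1+\mathbf 1_E(X)\big).
$$
Since $\Lambda_n\to1$ under both, the ratio of their variances is at least $1+\delta-o(1)$. The two data distributions coincide on the event that no covariate lies in $E$, which has probability at least $e^{-1/\delta}-o(1)$. No estimator can therefore be ratio-consistent under both. ∎

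## Appendix C: Nearest-Neighbor Estimators

### C.1 Proof of Theorem 4.1

Let $\Pi$ be the random projection and $F_\Pi(u)=\mathbb P(\|\Pi X\|\le u\mid\Pi)$. Then $F_\Pi(u)\asymp u^m$ on $[0,1]$, uniformly in $\Pi$. For fixed $z\ne0$, write $\|\Pi z\|=\|z\|V$. Since $V^2\sim\mathrm{Beta}(m/2,(k-m)/2)$, we have $\mathbb P(V^m\le u)\asymp u$ on $[0,1]$. Hence
$$
q_s(z)=\mathbb E\big(1-F_\Pi(\|\Pi z\|)\big)^{s-1}\asymp\min\Big\{1,\frac1{s\|z\|^m}\Big\}.
$$
The upper bound uses $1-F\le e^{-F}$ and $\mathbb Ee^{-\lambda V^m}\lesssim1/\lambda$. The lower bound follows by restricting to the event $F_\Pi(\|\Pi z\|)\le1/s$.

The Lindeberg property is unchanged when the function or the density is altered by factors bounded above and below. It therefore suffices to study $q=\min\{1,s^{-1}U^{-\beta}\}$, where $U$ is uniform on $(0,1)$ and $\beta=m/k$.

If $\beta<1/2$, then $q^2/\mathbb Eq^2\le U^{-2\beta}$. This bound is integrable, so $q$ is Lindeberg.

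If $\beta>1/2$, then $\mathbb Eq^2\asymp s^{-1/\beta}=\mathbb P(q=1)$. A fixed share of the second moment sits at the maximum of $q$. Thus $q$ is Lindeberg exactly when $s^{1/\beta}=o(n)$.

If $\beta=1/2$, then $s^2\mathbb Eq^2=1+2\log s$, and for $y\ge1$,
$$
\mathbb E\big[s^2q^2\mathbf 1\{s^2q^2>y\}\big]=\big(1+\log(s^2/y)\big)\mathbf 1\{y<s^2\}.
$$
Take $y=\delta n(1+2\log s)$. The Lindeberg ratio is then $\big(1-\frac{\log n}{2\log s}\big)_++o(1)$, which gives the middle case. ∎

### C.2 Proof of Theorem 4.2

The order-$s$ kernel is $(1+\gamma)h_s$ minus $\gamma$ times the average of $h_t$ over $t$-subsets. Each single-scale kernel has variance at most $\overline\sigma^2+B^2$, so $\zeta_s\lesssim1$. The first projection has the form
$$
g=\tilde q(X)\varepsilon+\tilde\phi(X),\qquad \tilde q=(1+\gamma)q_s-\gamma\frac ts\,q_t,
$$
with $\tilde q$ and $\tilde\phi$ uniformly bounded.

*(i)* Since $\mathbb E\tilde q=1/s$,
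$$
\zeta_1\ge\underline\sigma^2\,\mathbb E\tilde q^2+\mathbb E\tilde\phi^2\ge\underline\sigma^2/s^2 .
$$
Thus $R\lesssim s$, $\Lambda_{n'}\to1$, and $n\zeta_1\to\infty$. For fixed $K\ge1$, $g$ is uniformly bounded on $\{|\varepsilon|\le K\}$, while $\mathbb E[g^2\mathbf 1\{|\varepsilon|>K\}]\lesssim K^{-\eta}\zeta_1$. Hence $g$ is Lindeberg, and Lemma A.1 applies.

*(ii)* Pass to a subsequence with $s^2\gtrsim n$, $t/s\to\tau\in(0,1)$, and $\gamma\to\gamma_0>0$.

**Step 1: Construct the design.** Draw $\omega$ uniformly from $[0,2\pi)$ and select the point minimizing $|z_1\cos\omega+z_2\sin\omega+z_3|$, sharing ties equally. Let $X=(0,0,a)$ with probability $p$. Otherwise let $X$ be uniform on the unit circle in the plane $z_3=0$.

Let $\kappa$ be the probability that a circle point has score below $a$. Every $\kappa\in(0,1)$ arises from some $a\in(0,1)$. In a sample of size $j$, the expected total weight on the atom is
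$$
\pi_j=\big(1-(1-p)\kappa\big)^j-(1-p)^j(1-\kappa)^j .
$$
Put $\tilde\pi=(1+\gamma)\pi_s-\gamma\pi_t$. By rotation symmetry, $s\tilde q$ equals $\tilde\pi/p$ at the atom and $(1-\tilde\pi)/(1-p)$ on the circle. For standard normal responses,
$$
s^2\zeta_1=\frac{\tilde\pi^2}{p}+\frac{(1-\tilde\pi)^2}{1-p}.\tag{C.1}
$$

**Step 2: Cancel the weight of the atom.** Set $\kappa=u/s$, $p=v/s$, and
$$
G(y)=(1+\gamma_0)e^{-y}-\gamma_0e^{-\tau y}.
$$
Uniformly for $(u,v)$ in compact sets,
$$
\tilde\pi(u,v)\to G(u)-G(u+v),\qquad\partial_v\tilde\pi(u,v)\to-G'(u+v).
$$
The derivative $G'$ has a single zero $y^*>0$, where it changes from negative to positive. Also $G(0)>G(1)$ and $G(y^*)<G(y^*+1)$. For large $n$, there is therefore $u_n\in(0,y^*)$ with $\tilde\pi(u_n,1)=0$.

Pass to a further subsequence with $u_n\to u$. Then $G(u)=G(u+1)$, so Rolle's theorem gives $y^*<u+1$. In particular, $G'(u+1)>0$.

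**Step 3: Perturb the mass of the atom.** Keep $\kappa=u_n/s$. Let $P$ have $p=1/s$, and let $P'$ have $p'=(1+A\sqrt{s/n})/s$, for a constant $A$. Then
$$
\chi^2(P'\Vert P)=\frac{(p'-p)^2}{p(1-p)}\le\frac{2A^2}n .
$$
By the mean value theorem, $|\tilde\pi|\ge\frac12G'(u+1)A\sqrt{s/n}$ under $P'$ for large $n$. Equations (2.1) and (C.1) give
$$
\operatorname{Var}_PU_n\le\frac2n+\frac{s^2}{n^2}\zeta_s\le C\frac{s^2}{n^2},\qquad
\operatorname{Var}_{P'}U_n\ge\frac{\tilde\pi^2}{np'}\ge C^{-1}A^2\frac{s^2}{n^2},
$$
with $C$ free of $A$. Take $A=2C$ and apply Lemma A.2.

Under either law, each of $q_s$, $q_t$, and $\tilde q$ is constant on the atom and on the circle, and both sets have probability at least $1/s$. Each normalized square is thus at most $s=o(n)$. This gives (SL) with $r=2$, and condition (a) of Theorem 3.2 at both scales. ∎

### C.3 Proof of Theorem 4.3

Let $U$ be the probability integral transform of $\|X-x\|$, and let $m_i(u)=\mathbb E[Y^i\mid U=u]$ for $i=1,2$. The mean of the kernel, given that all its observations have $U>u$, is
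$$
\vartheta(u)=\frac{s}{(1-u)^{s}}\int_u^1m_1(y)(1-y)^{s-1}dy .
$$
It satisfies $\vartheta'=s(\vartheta-m_1)/(1-u)$ almost everywhere. Put $\psi(u)=\mathbb E[(Y-\vartheta(u))^2\mid U=u]$. The next formula is an overlap version of the hazard-rate variance identity of [17].

**Lemma C.1 (DNN overlap covariances).** *For $1\le c\le s$,*
$$
\zeta_c=c\int_0^1\psi(u)(1-u)^{2s-c-1}du .
$$

*Proof.* Let $h,h'$ be evaluations on two samples sharing $c$ observations. Condition on the nearest of the $2s-c$ observations, and distinguish whether it is shared. This gives
$$
\mathbb E[hh']=\int_0^1(1-u)^{2s-c-1}\big[c\,m_2+2(s-c)m_1\vartheta\big]du .
$$
The formula for $\vartheta'$ gives
$$
-\frac{d}{du}\big[(1-u)^{2s-c}\vartheta^2\big]=(1-u)^{2s-c-1}\big[2s\,m_1\vartheta-c\,\vartheta^2\big].
$$
The brackets on the two right sides differ by $c\psi$. By Jensen's inequality,
$$
(1-u)^{2s-c}\vartheta(u)^2\le\mathbb E\big[h^2\mathbf 1\{\textstyle\min_{i\le s}U_i>u\}\big]\to0\qquad\text{as }u\uparrow1 .
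$$
Integrate the difference over $[0,b]$ and let $b\uparrow1$. The result is $\mathbb E[hh']-\vartheta(0)^2=\zeta_c$. ∎

We first bound $\zeta_1$ from below. Choose $b<1$ such that $Y$ is nonconstant on $\{U\le b\}$, and put $\Delta^2=\int_0^b\psi$. The formula for $\vartheta'$ gives $|\vartheta(u)-\vartheta(0)|\le s\Delta/(1-b)$ on $[0,b]$. Hence
$$
0<\inf_{y\in\mathbb R}\big\|(Y-y)\mathbf 1\{U\le b\}\big\|_2\le\Delta\Big(1+\frac s{1-b}\Big).
$$
By Lemma C.1, for a constant $C_P$ depending only on the law,
$$
\zeta_1\ge C_P^{-1}s^{-2}(1-b)^{2s}>0.\tag{C.2}
$$

*(i)* By Lemma C.1, $\zeta_c/(c\zeta_1)$ is the moment of order $c-1$ of $(1-u)^{-1}$ under the probability density $\psi(u)(1-u)^{2s-2}/\zeta_1$. The moment of order $s-1$ is $R$. Hölder's inequality gives
$$
\frac{\zeta_c}{c\zeta_1}\le R^{(c-1)/(s-1)},
$$
and (2.1) yields the first bound in (4.2). For the second, note that $\mathbb E\binom Hi\le(s^2/n)^i/i!$. For $y\ge1$, therefore,
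$$
\mathbb Ey^H=\sum_i(y-1)^i\,\mathbb E\binom Hi\le\exp\{(y-1)s^2/n\}.
$$

For sharpness, choose $u_0$ with $(1-u_0)^{-(s-1)}=R_0$. Let $Y=\varepsilon\mathbf 1\{u_0-\delta\le U\le u_0\}$, with $\varepsilon$ an independent standard normal. Then $\psi$ is the indicator of this interval, so $R\le R_0$. As $\delta\downarrow0$, $\zeta_c/(c\zeta_1)\to R_0^{(c-1)/(s-1)}$ for every $c$. Now apply (2.1).

*(ii)* Since $\zeta_s\le s\,\mathbb EY^2$, (C.2) shows that $R^{1/(s-1)}$ is bounded. Thus (4.2) gives $\Lambda_{n'}\to1$, and Lemma A.1 applies.

*(iii)* For any covariate density with $b=\mathbb P(X>1/2)$, Lemma C.1 gives
$$
\zeta_c=\frac{c\,b^{2s-c}}{2s-c}.
$$
In the uniform case $b=1/2$, so $\zeta_c/(c\zeta_1)\ge2^{c-1}\ge c$. By (2.1),
$$
\Lambda_n\ge1+\mathbb EH=1+\frac{(s-1)^2}{n-1},
$$
which does not tend to one.

For the second model, use the density $1-n^{-1/2}$ on $[0,1/2]$ and $1+n^{-1/2}$ on $(1/2,1]$. Its $\chi^2$-divergence from the first is $1/n$. Every $\zeta_c$, and hence $\sigma_n^2$, is multiplied by at least $(1+n^{-1/2})^s\ge1+s/\sqrt n$. Lemma A.2 applies along a subsequence.

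In both models $g=\varepsilon(1-U)^{s-1}\mathbf 1\{U>1-b\}$, so
$$
\frac{\mathbb Eg^4}{\zeta_1^2}=\frac{3(2s-1)^2}{b(4s-3)}=o(n).
$$
This is (SL) with $r=2$. ∎

## References

[1] Juergens, J. R. (2025). Jackknife variance estimation for Hájek-dominated generalized U-statistics. arXiv preprint.

[2] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[3] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[4] Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. *Ann. Statist.* **17** 1176–1197.

[5] Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* **113** 1228–1242.

[6] Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* **16** 232–292.

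[7] Nikoo, K., Zhang, L. and Leung, D. (2026). Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.

[8] Demirkaya, E., Fan, Y., Gao, L., Lv, J., Vossler, P. and Wang, J. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. *J. Amer. Statist. Assoc.* **119** 297–307.

[9] Peng, W., Mentch, L. and Stefanski, L. (2021). Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

[10] Xu, T., Zhu, R. and Shao, X. (2022). On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.

[11] Ho, T. K. (1998). Nearest neighbors in random subspaces. In *Advances in Pattern Recognition*. Springer.

[12] Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. *J. R. Stat. Soc. Ser. B* **79** 959–1035.

[13] van Es, A. J. and Helmers, R. (1988). Elementary symmetric polynomials of increasing order. *Probab. Theory Related Fields* **80** 21–35.

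[14] Block, H. D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press.

[15] Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. *Econometrica* **59** 1175–1187.

[16] Hart, S. and Reny, P. J. (2015). Implementation of reduced form mechanisms: A simple approach and a new characterization. *Econ. Theory Bull.* **3** 1–8.

[17] Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.
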